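# Two Rounds of Weisfeiler–Leman Identify Every Point Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based graph neural networks (GNNs) are a standard tool for learning on point clouds, and their expressive power is measured by the geometric Weisfeiler–Leman hierarchy ($k$-WL). Three rounds of $(d-1)$-WL are known to determine every finite cloud in $\mathbb{R}^d$ up to isometry, while the status of one and two rounds was left open. Here, we show that two rounds suffice for every $d\ge 2$. In fact, after marking $d-2$ greedily chosen points, the feature of a single point after two message-passing layers determines the whole cloud. In $\mathbb{R}^3$, this lowers the depth at which subgraph GNNs are known to be complete from five to two. In addition, we give two non-congruent planar clouds of ten points that one round cannot distinguish. Hence, two is the smallest number of rounds that works in all dimensions. The same example refutes the conjecture that the pointwise distance distribution is a complete invariant in the plane.

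## 1 Introduction

Molecules, particle systems, and shapes are commonly represented as point clouds, and most of their properties do not change under isometries or a reordering of the points. GNNs operating on pairwise distances respect both symmetries by design. Such an architecture can approximate all continuous invariant functions only if it is *complete*, i.e., if it separates all non-congruent clouds. Plain message passing is incomplete in $\mathbb{R}^3$ at any depth (Pozdnyakov and Ceriotti, 2022).

Hence, complete architectures typically work on tuples of points or mark some points. Delle Rose et al. (2023) showed that three rounds of $(d-1)$-WL are complete in $\mathbb{R}^d$. One round is enough for $d$-WL, but this raises the cost on $n$ points from order $n^d$ to order $n^{d+1}$. They left open how many rounds $(d-1)$-WL needs. For $d=2$, one round computes exactly the *pointwise distance distribution* (PDD), which was conjectured to be complete in the plane (Widdowson and Kurlin, 2022, 2023).

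**Present work** First, we show that the third round is unnecessary. Concretely,

- we prove that two rounds of $(d-1)$-WL are complete in $\mathbb{R}^d$ for all $d\ge2$, without any genericity assumption.
- We prove the same for the weaker scheme that marks $d-2$ points and runs two message-passing layers, and we give a greedy rule for choosing the marks.

Second, we study the limits of a single round. Concretely,

- we construct non-congruent planar clouds with equal PDDs, so that message passing in the plane needs exactly two layers.
- We show that, in every dimension, one layer is not enough in our theorem on a single marked tuple, and that one round of $k$-WL is incomplete in $\mathbb{R}^{2k+1}$.

We do not decide whether one round of $(d-1)$-WL, pooled over all tuples, is complete for some $d\ge3$.

### 1.1 Related work

**Complete geometric GNNs** Closest to our work is Delle Rose et al. (2023). They compute distances to the centroid in the first round and locate each point up to a reflection in the second. We use both steps. Their third round resolves the ambiguity by combining the reflections in the walls of an empty cone. We show that the information available after the second round already resolves it. Hordan et al. (2024) realized the three-round test by neural networks. Li et al. (2025) used a marked point and the centroid as anchors to prove that geometric subgraph GNNs with five layers are complete in $\mathbb{R}^3$. Marking ordered tuples before message passing follows Qian et al. (2022). Dym et al. (2026) obtained completeness in $\mathbb{R}^3$ with equivariant features, whereas we only use distances.

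**Distance distributions** The PDD is the finite version of the local distribution of distances (Mémoli, 2011). It is complete for generic inputs (Widdowson and Kurlin, 2022) and incomplete in $\mathbb{R}^3$ (Pozdnyakov and Ceriotti, 2022). One round of $k$-WL is closely related to the simplexwise distance distribution of Kurlin (2023).

**Proof techniques** Extremal arguments on farthest pairs go back to Hopf and Pannwitz (1934). Building sets with equal *global* distance multisets by reflecting one ingredient is classical (Rosenblatt and Seymour, 1982); our planar example also has to match the distances point by point. Proposition 7 uses the movable twist of Cai et al. (1992).

## 2 Preliminaries

We write $\{\!\!\{\dots\}\!\!\}$ for multisets and $\operatorname{aff}$ for the affine hull. A *cloud* $X$ in $\mathbb{R}^d$ is a finite non-empty multiset of points, where each element $x$ carries a label $\ell(x)$, e.g., an atom type. Unlabeled clouds have constant labels. We denote the centroid of $X$ by $c(X)$ and call $X$ *full-dimensional* if $\operatorname{aff}(X)=\mathbb{R}^d$. Two clouds are *congruent* if an isometry of $\mathbb{R}^d$ maps one onto the other, preserving labels and multiplicities.

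**The geometric $k$-WL** We use the folklore variant, as in Delle Rose et al. (2023). For $\mathbf{x}\in X^k$, the color $C_0(\mathbf{x})$ consists of the labels and the distance matrix of $\mathbf{x}$. Let $\mathbf{x}[y/j]$ be the tuple obtained by replacing the $j$th entry by $y$. For $k\ge2$, we set
$$
C_{i+1}(\mathbf{x}):=\Big(C_i(\mathbf{x}),\{\!\!\{\big(C_i(\mathbf{x}[y/1]),\dots,C_i(\mathbf{x}[y/k])\big)\mid y\in X\}\!\!\}\Big),
$$
and for $k=1$, we set
$$
C_{i+1}(x):=\Big(C_i(x),\{\!\!\{(\|x-y\|,C_i(y))\mid y\in X\}\!\!\}\Big).
$$
The output after $r$ rounds is $\{\!\!\{C_r(\mathbf{x})\mid\mathbf{x}\in X^k\}\!\!\}$. An invariant is *complete in* $\mathbb{R}^d$ if any two clouds in $\mathbb{R}^d$ on which it agrees are congruent. For unlabeled clouds, one round of $1$-WL carries the same information as
$$
\mathsf{PDD}(X):=\{\!\!\{\,\{\!\!\{\|x-y\|\mid y\in X\}\!\!\}\mid x\in X\}\!\!\}.
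$$

**Message passing with marks** For a tuple $\mathbf{t}=(t_1,\dots,t_m)\in X^m$ of *marks*, $m\ge0$, we define
$$
\begin{aligned}
h^{0}_{X,\mathbf{t}}(x)&:=\big(\ell(x),\|x-t_1\|,\dots,\|x-t_m\|\big),\\
h^{i+1}_{X,\mathbf{t}}(x)&:=\Big(h^{i}_{X,\mathbf{t}}(x),\{\!\!\{\big(\|x-y\|,h^{i}_{X,\mathbf{t}}(y)\big)\mid y\in X\}\!\!\}\Big).
\end{aligned}
$$
The $(m+1)$-WL color $C_i(\mathbf{t},x)$ determines $h^i_{X,\mathbf{t}}(x)$. For $m=0$, the definitions coincide. For $m\ge1$, this follows by induction, since replacing the last entry by $y$ reveals $C_i(\mathbf{t},y)$, and replacing the first one reveals $\|x-y\|$.

A *subgraph GNN with $m$ marks and $T$ layers* is the neural counterpart. It starts from the same initial features, updates them by
$$
\mathbf{h}^{i+1}_{\mathbf{t}}(x):=\mathsf{UPD}_i\Big(\mathbf{h}^{i}_{\mathbf{t}}(x),\sum_{y\in X}\mathsf{MSG}_i\big(\|x-y\|,\mathbf{h}^{i}_{\mathbf{t}}(y)\big)\Big),
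$$
and outputs $\mathsf{READOUT}\big(\sum_{\mathbf{t},x}\mathsf{OUT}(\mathbf{h}^T_{\mathbf{t}}(x))\big)$, where all named functions are multilayer perceptrons.

## 3 Completeness with two layers

In the following, we first describe which points to mark and then state our completeness results; see Appendix A for the proofs.

### 3.1 Exposed tuples

For an affine subspace $L$, let $\pi_L(z)$ be the vector from the point of $L$ nearest to $z$ to the point $z$. Let $X$ be a full-dimensional cloud in $\mathbb{R}^d$ with $d\ge3$. A tuple $\mathbf{t}\in X^{d-2}$ is *exposed* if it is affinely independent and $L:=\operatorname{aff}(\mathbf{t})$ satisfies
$$
\langle\pi_L(z),\pi_L(c(X))\rangle>0\qquad\text{for all }z\in X\text{ outside }L. \tag{1}
$$
For $d=2$, the empty tuple is exposed by convention. Exposed tuples can be found greedily.

**Proposition 1.** Let $X$ be full-dimensional in $\mathbb{R}^d$, $d\ge3$, with centroid $c$. Let $t_1\in X$ be a point farthest from $c$. Given $L=\operatorname{aff}(t_1,\dots,t_j)$, let $t_{j+1}$ be a point $z\in X$ outside $L$ that maximizes the angle between $\pi_L(z)$ and $\pi_L(c)$. Then $(t_1,\dots,t_{d-2})$ is exposed, however ties are broken.

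### 3.2 Expressive power

The first result shows that a single two-layer feature determines the cloud.

**Theorem 2.** Let $d\ge2$, let $X$ be a full-dimensional cloud in $\mathbb{R}^d$, let $\mathbf{t}$ be exposed, and let $x\in X$ lie outside $\operatorname{aff}(\mathbf{t},c(X))$. If a cloud $Y$ in $\mathbb{R}^d$ satisfies
$$
h^2_{X,\mathbf{t}}(x)=h^2_{Y,\mathbf{t}'}(x')
$$
for some $\mathbf{t}'\in Y^{d-2}$ and $x'\in Y$, then $X$ and $Y$ are congruent.

Intuitively, the two clouds can be aligned so that $Y$ arises from $X$ by reflecting some points in a hyperplane and fixing the others. If the clouds are not congruent, each of the two groups must fail to notice that the other has moved relative to it. We show that one endpoint of a suitable farthest pair between the groups always notices.

Together with a direct argument for lower-dimensional clouds, this gives our main result.

**Theorem 3.** For all $d\ge2$, the multiset $\{\!\!\{h^2_{X,\mathbf{t}}(x)\mid\mathbf{t}\in X^{d-2},\,x\in X\}\!\!\}$ is complete in $\mathbb{R}^d$. In particular, two rounds of $(d-1)$-WL are complete in $\mathbb{R}^d$.

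For full-dimensional clouds, Theorem 2 shows that it suffices to pool over the tuples that the greedy rule can return. In the absence of ties, this is a single tuple. Finally, completeness yields universality.

**Corollary 4.** Let $d\ge2$ and $n\ge1$. Every continuous function on $(\mathbb{R}^d)^n$ that is invariant under isometries and permutations can be approximated uniformly on compact sets by subgraph GNNs with $d-2$ marks and two layers.

## 4 Limits of one layer

We now turn to lower bounds, all of which use unlabeled clouds without repeated points; see Appendix B for the proofs. Identify $\mathbb{R}^2$ with $\mathbb{C}$, let $\omega:=e^{\pi i/6}$, and set
$$
\begin{aligned}
X_0&:=\{1,\omega^4,\omega^8\}\cup\{2\omega,2\omega^5,2\omega^9\}\cup\{\pm3\}\cup\{\pm4\omega\},\\
Y_0&:=\{1,\omega^4,\omega^8\}\cup\{2\omega,2\omega^5,2\omega^9\}\cup\{\pm3\}\cup\{\pm4\omega^{-1}\}.
\end{aligned}
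$$
The two triangles form a chiral figure, and so do the two segments. The clouds differ in the relative handedness of these figures.

**Theorem 5.** The clouds $X_0$ and $Y_0$ are not congruent, and $\mathsf{PDD}(X_0)=\mathsf{PDD}(Y_0)$. Further, there are arbitrarily large families of pairwise non-congruent planar clouds with the same PDD.

Hence, $1$-WL needs exactly two rounds in the plane. The next result shows that the depth in Theorem 2 is optimal in every dimension, even if the features of all points are pooled.

**Proposition 6.** For all $d\ge2$, there are non-congruent full-dimensional clouds $X$ and $Y$ in $\mathbb{R}^d$ with a common exposed tuple $\mathbf{t}$ such that
$$
\{\!\!\{h^1_{X,\mathbf{t}}(x)\mid x\in X\}\!\!\}=\{\!\!\{h^1_{Y,\mathbf{t}}(y)\mid y\in Y\}\!\!\}.
$$

Finally, we bound the order needed for one round when all tuples are pooled.

**Proposition 7.** For all $k\ge1$, one round of $k$-WL is incomplete in $\mathbb{R}^{2k+1}$.

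## 5 Conclusion

We showed that two rounds of $(d-1)$-WL, and even two message-passing layers with $d-2$ marks, determine every point cloud in $\mathbb{R}^d$. One round fails in the plane, so two is the optimal bound valid in all dimensions, and the PDD is not a complete planar invariant. For $d\ge3$, the smallest order that is complete after one round lies between $\lceil d/2\rceil$ and $d$, and determining it remains open.

## References

- J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, and P. Barceló. Three iterations of $(d-1)$-WL test distinguish non-isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.
- N. Dym, T. Amir, G. C. Dang, and C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
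- H. Hopf and E. Pannwitz. Aufgabe Nr. 167. *Jahresbericht der DMV*, 1934.
- S. Hordan, T. Amir, and N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. *ICML*, 2024.
- V. Kurlin. Simplexwise distance distributions for finite spaces with metrics and measures. Preprint, 2023.
- Z. Li, X. Wang, S. Kang, and M. Zhang. On the completeness of invariant geometric deep learning models. *ICLR*, 2025.
- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 2011.
- S. N. Pozdnyakov and M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. *Machine Learning: Science and Technology*, 2022.
- C. Qian, G. Rattan, F. Geerts, C. Morris, and M. Niepert. Ordered subgraph aggregation networks. *NeurIPS*, 2022.
- J. Rosenblatt and P. D. Seymour. The structure of homometric sets. *SIAM Journal on Algebraic and Discrete Methods*, 1982.
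- D. Widdowson and V. Kurlin. Resolving the data ambiguity for periodic crystals. *NeurIPS*, 2022.
- D. Widdowson and V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

## A Completeness with two layers: Omitted proofs

### A.1 Existence of exposed tuples

*Proof of Proposition 1.* Let $L_j:=\operatorname{aff}(t_1,\dots,t_j)$. We show by induction that (1) holds for $L_j$. Since $X$ has points outside $L_j$, this also gives $\pi_{L_j}(c)\ne0$, so the next greedy step is well defined. Affine independence holds by construction.

For $j=1$ and $z\ne t_1$, expanding $\|z-c\|^2\le\|t_1-c\|^2$ gives
$$
\langle z-t_1,c-t_1\rangle\ge\tfrac12\|z-t_1\|^2>0.
$$

Now assume (1) for $L_j$, and let $z\in X$ lie outside $L_{j+1}$. Let $u$, $w$, and $v$ be the unit vectors in the directions of $\pi_{L_j}(c)$, $\pi_{L_j}(t_{j+1})$, and $\pi_{L_j}(z)$, respectively. The greedy choice and the induction hypothesis give $\langle v,u\rangle\ge\langle w,u\rangle>0$. Moreover, $v\ne w$ since $z\notin L_{j+1}$.

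The map $\pi_{L_{j+1}}$ arises from $\pi_{L_j}$ by removing the component along $w$. Hence, $\langle\pi_{L_{j+1}}(z),\pi_{L_{j+1}}(c)\rangle$ is a positive multiple of
$$
\langle v,u\rangle-\langle v,w\rangle\langle w,u\rangle\ge\langle w,u\rangle\big(1-\langle v,w\rangle\big)>0.\qquad\square
$$

### A.2 A lemma on farthest pairs

We treat two surfaces in $\mathbb{R}^3$ at once, namely the plane and the open hemisphere
$$
\Sigma_{\mathrm{pl}}:=\{z\mid z_1=1\},\qquad\Sigma_{\mathrm{sph}}:=\{z\mid\|z\|=1,\ z_1>0\}.
$$
All distances are Euclidean distances in $\mathbb{R}^3$.

**Lemma 8.** Let $\Sigma$ be one of these surfaces. Let $P,Q\subseteq\Sigma$ be finite non-empty sets, each disjoint from the plane $z_3=0$ and invariant under the reflection in it. Let $D$ be the largest distance between a point of $P$ and a point of $Q$. Then there are $p\in P$ and $q\in Q$ at distance $D$ such that at least one of the following holds.

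1. The point $q$ is the only point of $Q$ at distance $D$ from $p$.
2. The point $p$ is the only point of $P$ at distance $D$ from $q$.

*Proof.* If $p_3q_3>0$, then reflecting $q$ increases its distance from $p$. Hence, the two points of any pair at distance $D$ have third coordinates of opposite signs. Call $(p,q)\in P\times Q$ an *edge* if $\|p-q\|=D$ and $p_3>0>q_3$. By symmetry, there is at least one edge.

For an edge $(p,q)$, the vector
$$
v(p,q):=q_1p-p_1q
$$
has first coordinate zero and a positive third coordinate. It is therefore a positive multiple of $(0,s(p,q),1)$ for a unique number $s(p,q)$.

Choose an edge $(p,q)$ minimizing $s$, and assume that both alternatives fail. Then there are edges $(p',q)$ and $(p,q')$ with $p'\ne p$ and $q'\ne q$. The vectors $p$ and $q$ are linearly independent, because $p_1,q_1>0$ and $p_3q_3<0$. Let $\nu$ be a non-zero normal vector of their span.

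**Claim 1.** It holds that $\langle p',\nu\rangle\langle q',\nu\rangle>0$.

*Proof.* Otherwise, there are $\lambda,\mu\ge0$, not both zero, such that $\lambda p'+\mu q'$ is orthogonal to $\nu$. That is,
$$
\lambda p'+\mu q'=\alpha p+\beta q \tag{2}
$$
for some $\alpha,\beta\in\mathbb{R}$. Consider the linear functional
$$
\psi(z):=2\langle z,p-p'\rangle+\big(\|p'\|^2-\|p\|^2\big)z_1 .
$$
On either surface, $\psi(z)=\|z-p'\|^2-\|z-p\|^2$. Hence,
$$
\psi(p)>0,\qquad\psi(q)=0,\qquad\psi(p')<0,\qquad\psi(q')=\|q'-p'\|^2-D^2\le0.
$$
Applying $\psi$ to (2) yields $\alpha\le0$. Exchanging the roles of $(p,p')$ and $(q,q')$ yields $\beta\le0$. Thus, the first coordinate of the right-hand side of (2) is at most zero, while that of the left-hand side is positive. This proves the claim. $\square$

We have
$$
\langle v(p,q),\nu\rangle=0,\qquad\langle v(p,q'),\nu\rangle=-p_1\langle q',\nu\rangle,\qquad\langle v(p',q),\nu\rangle=q_1\langle p',\nu\rangle.
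$$
So the affine function $\xi\mapsto\langle(0,\xi,1),\nu\rangle$ vanishes at $s(p,q)$ and, by Claim 1, takes non-zero values of opposite signs at $s(p,q')$ and $s(p',q)$. Hence, $s(p,q)$ lies strictly between these two numbers, contradicting its minimality. $\square$

### A.3 Aligning two clouds

The following step is due to Delle Rose et al. (2023); we include its proof.

**Lemma 9.** Let $X$ and $Y$ be clouds in $\mathbb{R}^d$ with $h^2_{X,\mathbf{t}}(x)=h^2_{Y,\mathbf{t}'}(x')$. After applying an isometry to $Y$, the points $\mathbf{t}',x',c(Y)$ coincide with $\mathbf{t},x,c(X)$, and there is a label-preserving bijection $\theta\colon X\to Y$ such that, for all $y\in X$,

1. $h^1_{X,\mathbf{t}}(y)=h^1_{Y,\mathbf{t}'}(\theta(y))$, and
2. $\|y-a\|=\|\theta(y)-a\|$ for all $a\in\operatorname{aff}(\mathbf{t},x,c(X))$.

*Proof.* The equality of the two-layer features gives a bijection $\theta$ that preserves the one-layer features and satisfies $\|y-x\|=\|\theta(y)-x'\|$. In particular, it preserves the label of $y$, its distances to the marks, and the multiset of its distances to all points. With $n:=|X|$, we have
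$$
\|y-c(X)\|^2=\frac1n\sum_{z\in X}\|y-z\|^2-\frac1{2n^2}\sum_{w,z\in X}\|w-z\|^2,
$$
so $\theta$ also preserves the distance to the centroid.

Considering distances equal to zero, $\theta(t_i)$ is located at $t_i'$ and $\theta(x)$ at $x'$. Hence, $(\mathbf{t},x,c(X))$ and $(\mathbf{t}',x',c(Y))$ have the same distance matrix, and an isometry of $\mathbb{R}^d$ maps the second tuple to the first. After applying it, the affine function $a\mapsto\|y-a\|^2-\|\theta(y)-a\|^2$ vanishes on these points, and thus on their affine hull. $\square$

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Align the clouds by Lemma 9, and let $c:=c(X)$. For $d\ge3$, condition (1) implies $c\notin\operatorname{aff}(\mathbf{t})$. Hence, for all $d\ge2$, the $d$ points $\mathbf{t},c,x$ are affinely independent and span a hyperplane $H$. We write $\bar z$ for the mirror image of $z$ in $H$. By part 2 of Lemma 9, each $\theta(y)$ is located at $y$ or at $\bar y$.

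Let $\mu_X(z)$ be the vector that counts, for each label, the elements of $X$ with this label located at $z$. Define $\mu_Y$ likewise, and set
$$
f(z):=\mu_X(z)-\mu_Y(z),\qquad g(z):=\mu_X(z)-\mu_Y(\bar z).
$$
If $f=0$ or $g=0$, the clouds are congruent. Hence, assume that the support $P$ of $f$ and the support $Q$ of $g$ are both non-empty.

The bijection $\theta$ gives $\mu_X(z)+\mu_X(\bar z)=\mu_Y(z)+\mu_Y(\bar z)$, so that
$$
f(\bar z)=-f(z)\qquad\text{and}\qquad g(\bar z)=-g(z). \tag{3}
$$
Thus, $P$ and $Q$ are disjoint from $H$ and invariant under the reflection. They consist of points of $X$ and mirror images of such points.

For $p\in\mathbb{R}^d$, a *$p$-fiber* is a level set of the map
$$
z\mapsto\big(\|z-t_1\|,\dots,\|z-t_{d-2}\|,\|z-p\|\big).
$$
A finitely supported function is *balanced at $p$* if it sums to zero over every $p$-fiber.

**Claim 2.** The function $g$ is balanced at every point of $P$, and $f$ is balanced at every point of $Q$.

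*Proof.* The marks lie in $H$, so the reflection maps $p$-fibers to $\bar p$-fibers with the same distances. By (3), each of $f$ and $g$ is balanced at $p$ if and only if it is balanced at $\bar p$.

The feature $h^1_{X,\mathbf{t}}(y)$ records the sum of $\mu_X$ over each $y$-fiber. Part 1 of Lemma 9 therefore has two consequences:

- if $\theta(y)$ is located at $y$, then $f$ is balanced at $y$;
- if $\theta(y)$ is located at $\bar y$, then $g$ is balanced at $y$.

Let $p\in P$. If $\theta$ kept every element located at $p$ or $\bar p$ in place, we would have $f(p)=0$. Hence, it reflects one of them, and $g$ is balanced at $p$.

Let $q\in Q$. If $\theta$ reflected every element located at $q$ or $\bar q$, we would have $g(q)=0$. Hence, it keeps one of them in place, and $f$ is balanced at $q$. $\square$

Next, we define a map $z\mapsto\hat z$ from $P\cup Q$ to one of the surfaces of Lemma 8 with the following properties.

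- **(a)** The third coordinate of $\hat z$ is non-zero, and replacing $z$ by $\bar z$ changes only its sign.
- **(b)** If $p,z,z'\in P\cup Q$, and $z\ne z'$ lie in the same $p$-fiber, then $\hat z\ne\hat z'$ and $\|\hat z-\hat p\|=\|\hat z'-\hat p\|$.

For $d=2$, choose Euclidean coordinates in which $H$ is the first axis, and set $\hat z:=(1,z)\in\Sigma_{\mathrm{pl}}$. Both properties are immediate.

For $d\ge3$, the subspace $L:=\operatorname{aff}(\mathbf{t})$ has dimension $d-3$, so $\pi_L$ takes values in a three-dimensional vector space. Since $H$ contains $L$ and $c$, this space contains the normal of $H$, which is orthogonal to $\pi_L(c)$. Choose orthonormal coordinates with the first axis along $\pi_L(c)$ and the third axis along this normal, and set
$$
\hat z:=\frac{\pi_L(z)}{\|\pi_L(z)\|}.
$$
Since $z\notin H$, this is well defined and (a) holds. By (1), the first coordinate of $\hat z$ is positive for points of $X$, and by (a) also for their mirror images. Hence, $\hat z\in\Sigma_{\mathrm{sph}}$.

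For (b), equal distances to the marks imply that $z$ and $z'$ have the same nearest point in $L$ and that $\|\pi_L(z)\|=\|\pi_L(z')\|$. Thus, $z\ne z'$ gives $\hat z\ne\hat z'$. Equal distances to $p$ then give $\langle\pi_L(z),\pi_L(p)\rangle=\langle\pi_L(z'),\pi_L(p)\rangle$, which proves (b).

By (a), Lemma 8 applies to the images $\hat P$ and $\hat Q$. Assume that its first alternative holds. Then there are $p\in P$ and $q\in Q$ such that $\hat q$ is the only point of $\hat Q$ at distance $\|\hat q-\hat p\|$ from $\hat p$. By (b), the $p$-fiber through $q$ contains no other point of $Q$. The sum of $g$ over this fiber is therefore $g(q)\ne0$, contradicting Claim 2. The second alternative gives the same contradiction for $f$. $\square$

*Proof of Theorem 3.* Let $X$ and $Y$ have equal multisets of two-layer features. Then every feature $h^2_{X,\mathbf{t}}(x)$ also occurs in $Y$.

If $X$ is full-dimensional, choose an exposed tuple $\mathbf{t}$, using Proposition 1 for $d\ge3$. Since $\operatorname{aff}(\mathbf{t},c(X))$ has dimension $d-2$, some $x\in X$ lies outside it, and Theorem 2 applies.

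Otherwise, $\operatorname{aff}(X)$ has dimension at most $d-1$ and contains $c(X)$. Hence, we can choose $(\mathbf{t},x)\in X^{d-1}$, with repetitions if necessary, such that $\operatorname{aff}(\mathbf{t},x,c(X))=\operatorname{aff}(X)$. Taking $a=y$ in part 2 of Lemma 9 shows that $\theta(y)$ is located at $y$ for all $y\in X$, so the clouds are congruent.

The statement on $(d-1)$-WL follows since $C_2(\mathbf{t},x)$ determines $h^2_{X,\mathbf{t}}(x)$. $\square$

*Proof of Corollary 4.* A multiset of $N$ vectors is determined by the sums of all monomials of degree at most $N$ over its elements. Use these monomials for $\mathsf{MSG}_i$ with $N=n$ and for $\mathsf{OUT}$ with $N=n^{d-1}$, and let $\mathsf{UPD}_i$ be concatenation. By Theorem 3, the input $\Phi$ of the readout is then a continuous function that separates non-congruent clouds.

Hence, on a compact set $K$, a continuous invariant function equals $\rho\circ\Phi$ for some function $\rho$ on $\Phi(K)$. This function is continuous because $\Phi\colon K\to\Phi(K)$ is a quotient map, and it extends to the ambient space by Tietze's theorem. Finally, approximate each of the finitely many continuous components by a multilayer perceptron on a compact neighborhood of its inputs. $\square$

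## B Limits of one layer: Omitted proofs

### B.1 Planar clouds

Let $\zeta:=e^{2\pi i/N}$. For a proper divisor $m$ of $N$, a radius $r>0$, and $a\in\mathbb{Z}$, we define the *ring*
$$
R(r,a,m):=\{r\zeta^j\mid j\equiv a \pmod m\},
$$
whose centroid is the origin.

**Lemma 10.** Let $X$ be a union of rings $R(r_i,a_i,m_i)$ with distinct radii. Let $u$ be coprime to $N$ with $u\equiv\pm1\pmod{m_i}$ for every $i$, where the sign may depend on $i$. Let $Y$ be the union of the rings $R(r_i,ua_i,m_i)$. Then $\theta(r\zeta^j):=r\zeta^{uj}$ is a bijection from $X$ to $Y$. Moreover, for all $x\in X$ and all $i$, the multiset of distances from $x$ to the $i$th ring of $X$ equals that from $\theta(x)$ to the $i$th ring of $Y$.

*Proof.* Multiplication by $u$ permutes $\mathbb{Z}_N$ and preserves each subgroup $m_i\mathbb{Z}_N$, so $\theta$ is a bijection. The distance between $r\zeta^j$ and $r_i\zeta^{j'}$ depends only on the radii and on $j'-j$ up to sign. For $x=r\zeta^j$, these differences range over the coset $(a_i-j)+m_i\mathbb{Z}_N$. For $\theta(x)$, they range over $u(a_i-j)+m_i\mathbb{Z}_N$, which is the same coset or its negative. $\square$

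*Proof of Theorem 5.* For $N=12$, we have
$$
X_0=R(1,0,4)\cup R(2,1,4)\cup R(3,0,6)\cup R(4,1,6).
$$
The number $u=5$ satisfies $u\equiv1\pmod4$ and $u\equiv-1\pmod6$, and it transforms $X_0$ into $Y_0$. By Lemma 10, the PDDs agree.

A congruence from $X_0$ to $Y_0$ fixes the common centroid and thus preserves radii. As it preserves the first ring, it acts on exponents by $j\mapsto\delta j+b$ with $\delta\in\{\pm1\}$ and $b\equiv0\pmod4$. The second ring forces $\delta=1$, and the third forces $b\equiv0\pmod6$. Hence, the congruence is the identity, contradicting $X_0\ne Y_0$.

For larger families, let $s\ge2$, let $m_1,\dots,m_s\ge3$ be pairwise coprime, and let $N$ be their product. For $\varepsilon\in\{\pm1\}^s$, set
$$
X_\varepsilon:=\bigcup_{i=1}^s\Big(R(2i-1,0,m_i)\cup R(2i,\varepsilon_i,m_i)\Big).
$$
The Chinese remainder theorem gives $u$ with $u\equiv\varepsilon_i\pmod{m_i}$ for all $i$. By Lemma 10, all these clouds have the PDD of $X_{(1,\dots,1)}$.

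As above, a congruence from $X_\varepsilon$ to $X_{\varepsilon'}$ acts by $j\mapsto\delta j+b$. The rings of odd radius force $b\equiv0\pmod N$, and those of even radius then force $\varepsilon'=\delta\varepsilon$. Hence, there are $2^{s-1}$ congruence classes. $\square$

### B.2 Higher dimensions

*Proof of Proposition 6.* For $d=2$, this is Theorem 5. For $d\ge3$, place $X_0$ and $Y_0$ in the first two coordinates. Add the marks $t_i:=10e_{i+2}$, $1\le i\le d-2$, to both clouds, obtaining full-dimensional clouds $X$ and $Y$.

The planar parts have diameter $8$, while every mark has distance at least $10$ from all other points. A congruence from $X$ to $Y$ would therefore map $X_0$ onto $Y_0$, which is impossible.

Let $L:=\operatorname{aff}(\mathbf{t})$, and let $o\ne0$ be the mean of the marks. For a point $z$ of either planar part, we have $\pi_L(z)=z-o$ with $z\perp o$. Further, $\pi_L(c(X))=\pi_L(c(Y))$ is a positive multiple of $-o$. Hence, (1) holds and $\mathbf{t}$ is exposed in both clouds.

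Finally, the distances from a planar point to the marks depend only on its ring. By Lemma 10, the bijection $\theta$, extended by the identity on the marks, preserves all one-layer features. $\square$

*Proof of Proposition 7.* Let $d:=2k+1$. For $\sigma\in\{\pm1\}^{\mathbb{Z}_d}$, let $G_\sigma$ be the symmetric matrix with ones on the diagonal, entries $\sigma_i/4$ at the positions $\{i,i+1\}$, and zeros elsewhere. It is positive definite by diagonal dominance, so it is the Gram matrix of a basis $(v_i)$ of $\mathbb{R}^d$. Let $X_\sigma:=\{\pm v_i\mid i\in\mathbb{Z}_d\}$.

Replacing $v_i$ by $-v_i$ leaves the cloud unchanged and flips $\sigma_{i-1}$ and $\sigma_i$. Hence, the same cloud realizes every sign vector with the same product. Let $X$ and $Y$ be the clouds with products $1$ and $-1$, respectively.

Both clouds are centered, so
$$
\det\Big(\sum_{z\in X_\sigma}zz^{\top}\Big)=2^d\det G_\sigma
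$$
is invariant under congruence. In the Leibniz expansion of $\det G_\sigma$, only the two cyclic shifts depend on $\sigma$, and together they contribute $2\cdot4^{-d}\prod_i\sigma_i$. Hence, $X$ and $Y$ are not congruent.

Now fix indices $(i_1,\dots,i_k)$. A cycle of length $2k+1$ has no vertex cover of size $k$, so some pair $\{j,j+1\}$ avoids all of them. Choose the signs of the bases $(v_i)$ of $X$ and $(w_i)$ of $Y$ such that their Gram matrices differ only at the position $\{j,j+1\}$. Then the bijection $\pm v_i\mapsto\pm w_i$ preserves every distance involving a point with an index in $\{i_1,\dots,i_k\}$.

The one-round color of a tuple $(\pm v_{i_1},\dots,\pm v_{i_k})$ depends only on such distances. Hence, the $2^k$ tuples with these indices have the same multiset of colors in $X$ and in $Y$. Taking the union over all index tuples proves the result. $\square$
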